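# How Long Does Posterior Sampling Take to Learn What a Rater Knows?

Claude

*Autonomous unpublished manuscript*

## Abstract

Agnihotri, Jain, Ramachandran and Wen study best policy learning from a rater who knows the reward only up to Gaussian error of scale $1/\lambda$, and propose the posterior sampling algorithm PSPL. With such a rater, Bayesian simple regret has a floor that no learner can pass. We determine how long PSPL takes to approach it. In a tabular MDP of horizon $H$, PSPL gains essentially nothing for $e^{\Omega(H)}$ episodes, although $O(H)$ comparisons nearly reach the floor. For the prior $\mathcal N(\mu_0,I_d)$ and $\lambda\ge1$, we prove matching upper and lower bounds on the exponent of the worst-case delay. The exponent is explicit, and for large $\lambda$ it is asymptotic to $\frac1{8\lambda^2}\frac{d\|\mu_0\|^2}{d+\|\mu_0\|^2}$. For every non-isotropic Gaussian prior, the worst-case delay is infinite. A one-line change to PSPL removes the delay for all isotropic priors.

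## 1 Introduction

Preference-based reinforcement learning (PbRL) trains a policy from a rater's comparisons of trajectories. Most of its theory assumes that the rater knows the true reward and errs only through independent label noise.

Agnihotri et al. (2025) drop this assumption. Their rater holds a fixed noisy estimate of the reward, with accuracy set by a *knowledgeability* $\lambda$. Their algorithm, PSPL, compares the optimal policies of two posterior samples in each episode. Their Theorem 4.4 states a simple regret bound of $\widetilde O(\sqrt{S^2AH^3/K})$ after $K$ episodes.

No bound that vanishes with $K$ can hold in this model, because repeated questions do not average out a persistent error (Lemma 3.1). At best, regret approaches a *floor*: the regret of a learner who is told the dynamics and everything the rater knows. Does PSPL approach the floor quickly?

The obstacle is that every posterior sample contains fresh noise, which represents what the rater does not know. Planning exploits this noise and overvalues parts of the MDP that offer many choices. When rewards are observable, visiting those parts corrects the error. Here no visit does, so other parts may never be explored.

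**Relevance to RLHF.** In reinforcement learning from human feedback, a pretrained reward model naturally supplies an informative prior mean. Our results show that such a mean, combined with an imperfect rater, can stall posterior sampling even when the prior is correct and inference is exact.

This paper makes three contributions. (i) We construct a tabular MDP in which PSPL loses the largest possible factor against the best learner for exponentially long. (ii) We find the exact exponent of the worst-case delay for isotropic priors, and show that the delay can be infinite for all other Gaussian priors. (iii) We prove that a simple variant has no such delay under isotropic priors.

**Related Work.** Guarantees for PbRL, including those for posterior sampling, mostly concern a rater who knows the reward (Novoseller et al., 2020; Saha et al., 2023; Wang et al., 2023; Wu and Sun, 2024). Hao et al. (2023) and Agnihotri et al. (2024) use the knowledgeability model, but their learners see true rewards online, so there is no floor. Shi et al. (2026) allow imperfect raters at an additive cost in their cumulative error. That cost is linear in $K$ for a persistent error, so it does not describe convergence to the floor. Exponential delays for Thompson sampling are known for fixed bad instances (Zhang and Combes, 2021) and for misspecified models (Hamidi and Bayati, 2020).

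The closest work is Liu et al. (2022). They show that in non-stationary bandits Thompson sampling loses cumulative reward by chasing uncertainty that cannot usefully be resolved. Our first two examples use this mechanism, and our repair adapts their predictive sampling. Our non-isotropic example uses a revealing action in the sense of Russo and Van Roy (2018). *We know of no earlier result that determines when, or after how long, posterior sampling reaches the best performance attainable from a persistently mistaken rater.*

## 2 Preliminaries

An episodic MDP has $S$ states, $A$ actions, horizon $H$, a known initial distribution and a transition kernel $\mathbb P_\eta$. The parameter $\eta$ has an arbitrary prior, independent of the rewards and the rater. This covers Dirichlet priors and known dynamics. Unmarked norms are Euclidean, and $\|x\|_W^2=x^\top Wx$.

**Trajectory embedding.** Known features $\phi(s,a)\in\mathbb R^d$ define $\phi(\tau)=\sum_h\phi(s_h,a_h)$, with $\|\phi(\tau)\|\le B$ for every state-action sequence $\tau$ of length $H$. The return is $\langle\phi(\tau),\theta\rangle$, where $\theta\sim\mathcal N(\mu_0,\Sigma_0)$ and $\Sigma_0\succ0$. Agnihotri et al. (2025) also ask for rewards in $[0,1]$. That is incompatible with Gaussian linear rewards, so we omit it.

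Let $\Phi(\pi,\eta)$ be the expected embedding of policy $\pi$, and put
$$J^\star(x,\eta)=\max_\pi\,\langle\Phi(\pi,\eta),x\rangle .$$
Let $\pi(x,\eta)$ be the first maximizer in a fixed ordering of the deterministic Markov policies. Then $\pi(tx,\eta)=\pi(x,\eta)$ for $t>0$. We drop $\eta$ when it is known.

**Preference Modeling.** The rater's estimate $\vartheta\sim\mathcal N(\theta,\lambda^{-2}I)$ is drawn once. The rater prefers $\tau^{(0)}$ to $\tau^{(1)}$, written $Y=0$, with probability $\sigma(\beta\langle\phi(\tau^{(0)})-\phi(\tau^{(1)}),\vartheta\rangle)$. Here $\sigma$ is the logistic function, and $\lambda,\beta\in(0,\infty)$ are known.

**Offline Dataset.** The dataset $\mathcal D_0$ holds $N\ge0$ pairs labelled by the same rater. The pairs come from behaviour policies fixed in advance.

**Learning Objective.** In each of $K$ episodes, the learner runs two policies and receives one label. It then outputs a policy $\hat\pi$, whose Bayesian simple regret is $\mathbb E[J^\star(\theta,\eta)-\langle\Phi(\hat\pi,\eta),\theta\rangle]$.

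## 3 The PSPL Algorithm and the Regret Floor

Let $\mathcal D_k$ be the data available before episode $k\ge1$. PSPL draws two independent posterior samples $(\hat\theta_k^{(i)},\hat\eta_k^{(i)})$, $i=0,1$. It runs $\pi_k^{(i)}=\pi(\hat\theta_k^{(i)},\hat\eta_k^{(i)})$ and asks the rater to compare the resulting trajectories $\tau_k^{(i)}$.

Put $m=\mathbb E[\theta\mid\vartheta]$ and $\xi=\theta-m$, and define the floor
$$F=\mathbb E[J^\star(\theta,\eta)-J^\star(m,\eta)].$$

**Lemma 3.1.** *Every learner has regret $F+\mathbb E[J^\star(m,\eta)-\langle\Phi(\hat\pi,\eta),m\rangle]\ge F$. A posterior sample of $\theta$ can be written as $\hat m+\hat\xi$, where $\hat m$ is a posterior sample of $m$ and $\hat\xi$ is a fresh copy of $\xi$.*

*Proof.* By joint Gaussianity, the centered vector $\xi$ is independent of $\vartheta$. The data and the output are generated from $(\vartheta,\eta)$ and independent randomness. So $\xi$ is independent of all of these jointly, and both claims follow. ∎

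For example, take $\theta\sim\mathcal N(0,1)$ and two arms with features $\pm1$. Every learner picks the wrong arm with probability at least $\Pr(\theta\vartheta<0)>0$, whatever $K$ and $N$ are.

We write $\mathscr{SR}_K$ for the regret of PSPL with the best possible output rule, and $\mathrm{Ex}_K=\mathscr{SR}_K-F$ for its *excess regret*. Both are nonincreasing in $K$. Our lower bounds thus apply to every output rule, including the maximum a posteriori (MAP) rule of the original algorithm.

An isotropic prior can be rescaled so that $\Sigma_0=I$. In that case, put
$$M=\|\mu_0\|,\qquad \rho=\frac{\lambda}{\sqrt{1+\lambda^2}},\qquad r=1-\rho^2 .$$
Then $m=\mu_0+\rho^2(\vartheta-\mu_0)\sim\mathcal N(\mu_0,\rho^2I)$ and $\xi\sim\mathcal N(0,rI)$.

## 4 Theoretical Analysis of PSPL

We first show how large the excess regret can be. We then determine how long it can last, for isotropic and for non-isotropic priors. The proofs are in Appendix A.

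### 4.1 Exponentially many episodes without progress

**Theorem 4.1.** *Fix $\lambda$, $\beta$ and $\varepsilon\in(0,\frac12]$. There are $c,C>0$ such that, for all large $H$, there is a known deterministic MDP with $S=2H-1$, $A=2$, $\Sigma_0=I$, $\mu_0\in[0,1]^d$ and $N=0$ in which:*

*(a) $\mathscr{SR}_0\ge cH$, and $\mathscr{SR}_K\ge\mathscr{SR}_0-e^{-cH}$ for all $K\le e^{cH}$;*

*(b) a non-adaptive learner with $CH$ episodes has regret at most $(1-\rho+2\varepsilon)\mathscr{SR}_0$.*

*Conversely, $F\ge(1-\rho)\mathscr{SR}_0$ whenever $\Sigma_0=I$, $N=0$ and the dynamics are known.*

Here $\mathscr{SR}_0$ is the regret attainable with no data. So PSPL can lose a factor arbitrarily close to $1/(1-\rho)$ for exponentially long, and no larger loss is possible in this class. The factor is about $2\lambda^2$ for large $\lambda$.

The delay also occurs with a single state. There the Dirichlet prior and the visitation assumptions of Agnihotri et al. (2025) hold trivially.

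**Proposition 4.2.** *For each $\lambda$ there is $c>0$ with the following property. For all large $A$, there is an instance with $S=H=1$, $d=A$, $\Sigma_0=I$, $M\le A$ and $\|\phi\|_1\le1$ in which $\mathrm{Ex}_K\ge1/A$ for every $\beta$ and all $K\le\exp(A^c)$.*

### 4.2 The exact exponent for isotropic priors

For $v\in(0,1]$, let $t(v)=\sqrt{v^2+v/\lambda^2}$. Define
$$\mathsf a(t)=\tfrac12(1+\lambda^2)M^2(t-1)^2,\qquad \mathsf b(v)=\tfrac12\left[\lambda^2(1-v)^2+v-1-\ln v\right],$$
$$\mathcal I=\min_{0<v\le1}\ \big\{\mathsf a(t(v))+d\,\mathsf b(v)\big\}. \tag{1}$$
For $\lambda\ge1$,
$$\mathcal I\asymp\frac1{8\lambda^2}\cdot\frac{M^2d}{M^2+d}. \tag{2}$$
The two sides agree up to absolute constants, and up to a factor $1+O(\lambda^{-2})$ as $\lambda\to\infty$ (Appendix A.2).

**Theorem 4.3 (Lower bound).** *Let $\Sigma_0=I$, $\lambda\ge1$ and $\mathcal I\ge2$. For every $\beta$, there are a known deterministic MDP with $S,A,H,B\le\mathrm{poly}(d,M)$ and an offline design with $N\le\mathrm{poly}(d,M,1/\beta)$ such that*
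$$\mathrm{Ex}_K\ge cM^{-9}\qquad\text{for all } K\le\frac{e^{\mathcal I}}{32\,\mathcal I},$$
*where $c>0$ is an absolute constant.*

**Theorem 4.4 (Upper bound).** *Let $\Sigma_0=I$, with any prior on the dynamics and any offline design. For $K\ge1$ and $\delta\in(0,1/e]$, put*
$$D=d+SA+1,\quad L=\ln\frac{eSAHK}{\delta},\quad R=M+\frac{\sqrt d+\sqrt{2\ln(1/\delta)}}{\rho},\quad \kappa=\frac1{\sigma'(2\beta BR)}.$$
*Then*
$$\mathrm{Ex}_K\le\frac{100\,\kappa}{\beta}H^2D\sqrt{dSL^3\Big(\frac\Gamma K+\delta\Big)},\qquad \Gamma=\exp\Big[\big(\sqrt{\mathcal I}+2\sqrt{\ln(1/\delta)}\big)^2\Big]. \tag{3}$$
*If $\mu_0=0$, then (3) holds with $\Gamma=1$.*

The factor $\kappa$ is the usual cost of a saturating logistic link. To isolate the delay, we consider instances where the link does not saturate. Fix the prior and $\lambda$. Let $K^\star(n)$ be the least $K\ge1$ such that $\mathrm{Ex}_K\le1/n$ in every instance with $S,A,H,N,1/\beta\le n$ and $\beta B(M+\sqrt d)\le1$.

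**Corollary 4.5.** *There is an absolute constant $C$ such that, for $\Sigma_0=I$, $\lambda\ge1$ and $n\ge(d+M+2)^C$,*
$$\mathcal I-C\ln n\ \le\ \ln K^\star(n)\ \le\ \mathcal I+C\big(\sqrt{\mathcal I\ln n}+\ln n\big).$$

Thus $\mathcal I$ is the exact exponent, including its leading constant, whenever $\mathcal I\gg\ln n$. If $M^2\asymp d$, then PSPL needs only polynomially many episodes in the worst case if and only if $\lambda\gtrsim\sqrt{d/\ln d}$.

The exponent arises because a policy depends only on the direction of its reward vector. When $\mu_0=0$, the noisy vector $m+\xi$ is a rescaled, positively correlated copy of $m$. We show that exploring with any such copy suffices. When $\mu_0\ne0$, PSPL must wait until its noise happens to imitate such a copy, and $\mathcal I$ is the relative entropy of the cheapest imitation.

### 4.3 Non-isotropic priors

**Theorem 4.6.** *Suppose $\Sigma_0$ is not a multiple of $I$. For all $\mu_0,\lambda,\beta$, there is a known MDP with $S=4$, $A=3$, $H=2$ and $N=0$ in which $\inf_K\mathrm{Ex}_K>0$, while the regret of a non-adaptive learner tends to $F$.*

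The cause here is different. To correct the rater's opinion of a good policy, the learner must ask about a policy that is almost surely not optimal.

## 5 A Practical Repair

Define *denoised PSPL* by changing only the sampling step. Draw $\hat\vartheta_k^{(i)}$ from the posterior of the rater's estimate, and plan with $\hat m_k^{(i)}=\mathbb E[\theta\mid\vartheta=\hat\vartheta_k^{(i)}]$. For $\Sigma_0=I$, this is
$$\hat m_k^{(i)}=\frac{\mu_0+\lambda^2\hat\vartheta_k^{(i)}}{1+\lambda^2}.$$

**Theorem 5.1.** *If $\Sigma_0=I$, denoised PSPL satisfies (3) with $\Gamma=1$ for every $\mu_0$.*

Taking $\delta=1/K$ gives regret at most $F+K^{-1/2+o(1)}$ in each fixed instance, with no factor $\Gamma$.

**Remark 5.2.** An explicit output rule attains the bounds of Theorems 4.4 and 5.1. Pick $k\le K$ uniformly, draw $(m',\eta')$ from the posterior given $\mathcal D_k$, and return $\pi(m',\eta')$.

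## 6 Conclusion

The simple regret guarantee for PSPL needs two corrections: an additive floor, and a delay before that floor is approached. The worst-case delay has exponent $\mathcal I$ for isotropic priors and is infinite for all other Gaussian priors. Denoising removes it in the isotropic case only, since Theorem 4.6 also applies to denoised PSPL.

We have not optimized the polynomial factors. Our results concern exact posterior sampling rather than its bootstrapped approximation, and our upper bounds are not proved for the MAP output.

## A Appendix

Throughout, $w=\sqrt{2/\pi}$ is the mean absolute value of a standard Gaussian.

### A.1 Unvisited coordinates

Let $\Sigma_0=I$, and let the initial state and dynamics be known and deterministic. Fix a set $\mathcal P$ of coordinates on which $\mu_0$ vanishes. Call a trajectory *ordinary* if its embedding vanishes on $\mathcal P$.

Under reward vector $x$, let $f(x)$ be the best return of an ordinary trajectory. Suppose the best return of the other trajectories is $g(x)+\gamma\sum_{j\in\mathcal P}|x_j|$, where $\gamma>0$ and $g$ is linear. Put
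$$\mathcal G=\Big\{x:\ g(x)+\gamma\sum_{j\in\mathcal P}|x_j|\ge f(x)\Big\}.$$

**Lemma A.1.** *Suppose all offline trajectories are ordinary. For every event $T$ determined by $\mathcal D_0$,*
$$\mathrm{Ex}_K\ge\gamma\rho w|\mathcal P|\,\big[\Pr(T)-2K\Pr(T,\ \theta\in\mathcal G)\big]-\mathbb E\big[\mathbf 1_T\,(f(m)-g(m))_+\big].$$

*Proof.* Let $\mathcal E$ be the event that $T$ holds and all online trajectories are ordinary. PSPL plays a non-ordinary trajectory only if its sample lies in $\mathcal G$. Each $(\mathcal D_0,\hat\theta_k^{(i)})$ has the law of $(\mathcal D_0,\theta)$. Hence $\Pr(\mathcal E)\ge\Pr(T)-2K\Pr(T,\theta\in\mathcal G)$.

Let $\mathcal D$ be the final data and $\bar m=\mathbb E[m\mid\mathcal D]$. Then $\mathrm{Ex}_K$ is the expectation of $\mathbb E[J^\star(m)\mid\mathcal D]-J^\star(\bar m)$, which is nonnegative by convexity.

On $\mathcal E$, the likelihood does not involve the coordinates in $\mathcal P$, so they keep their prior law. Since $f$ is convex, on $\mathcal E$ we have
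$$\mathbb E[J^\star(m)\mid\mathcal D]\ge g(\bar m)+\gamma\rho w|\mathcal P|,$$
$$J^\star(\bar m)=\max\{f(\bar m),g(\bar m)\}\le g(\bar m)+\mathbb E[(f(m)-g(m))_+\mid\mathcal D].$$
Subtract, and integrate over $\mathcal E\subseteq T$. ∎

**Proof of Theorem 4.1.** Put $n=H-1$, $\ell=\lfloor(1-\rho)n/2\rfloor$ and $\Delta=\varepsilon\ell w$. The two actions at the initial state have zero features and lead into two corridors of $n$ states each. Within a corridor both actions move forward, and the last state is absorbing. Each corridor state $j$ has its own coordinate.

- In the first corridor $\mathcal W$, the two actions have features $\pm e_j$, and $\mu_{0,j}=0$.
- The second corridor contains a set $\mathcal P$ of $\ell$ states of the same kind.
- In its remaining states $\mathcal R$, both actions have feature $e_j$, and $\mu_{0,j}=w-\Delta/(n-\ell)\in[0,1]$.

Lemma A.1 applies with $f(x)=\sum_{\mathcal W}|x_j|$, $g(x)=\sum_{\mathcal R}x_j$ and $\gamma=1$. Also $J^\star(\mu_0)=g(\mu_0)=(n-\ell)w-\Delta$. Let
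$$Z_1=g(\theta)+\sum_{\mathcal P}|\theta_j|-f(\theta),\qquad Z_2=f(m)-g(m).$$
Then $\mathbb EZ_1=-\Delta$ and $\mathbb EZ_2=-(1-\rho)nw+\ell w+\Delta\le-\Delta$. Both are $\sqrt{2n}$-Lipschitz functions of a standard Gaussian vector. Put $\zeta=e^{-\Delta^2/4n}=e^{-\Omega(n)}$. Lemma B.1 and integration of the tail give
$$\Pr(Z_i\ge0)\le\zeta,\qquad \mathbb E(Z_i)_+\le2\sqrt n\,\zeta .$$

*(a)* We have $\mathscr{SR}_0=\mathbb EJ^\star(\theta)-g(\mu_0)=(1+\varepsilon)\ell w+\mathbb E(Z_1)_+=\Theta(n)$. Lemma A.1, with $T$ the whole space, gives
$$\mathrm{Ex}_K\ge\rho w\ell(1-2K\zeta)-2\sqrt n\,\zeta.$$
Since $J^\star(m)\le g(m)+\sum_{\mathcal P}|m_j|+(Z_2)_+$, we also have $\mathrm{Ex}_0\le\rho w\ell+2\sqrt n\,\zeta$. So $\mathscr{SR}_0-\mathscr{SR}_K\le(2K\ell+4\sqrt n)\zeta$, which proves (a).

*(b)* For each $j\in\mathcal P$, compare $k$ times two second-corridor trajectories that differ only at $j$. Output the second-corridor trajectory with the majority signs $\hat s_j$. As $k\to\infty$, $\hat s_j\to\operatorname{sign}\vartheta_j$ almost surely, so $\mathbb E[\hat s_j\theta_j]=\mathbb E[\hat s_jm_j]\to\rho w$. Choose $k=k(\lambda,\beta,\varepsilon)$ to make this at least $(\rho-\varepsilon)w$. For large $n$, the regret is then at most
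$$(1-\rho+2\varepsilon)\ell w+\mathbb E(Z_1)_+\le(1-\rho+2\varepsilon)\mathscr{SR}_0 .$$

*Converse.* For $X\sim\mathcal N(0,I)$, the function $\varphi(s)=\mathbb EJ^\star(\mu_0+sX)$ is convex. Therefore
$$F=\varphi(1)-\varphi(\rho)\ge(1-\rho)(\varphi(1)-\varphi(0))=(1-\rho)\mathscr{SR}_0. \qquad∎$$

**Proof of Proposition 4.2.** Put $n=A-2$, $\bar\rho=(1+\rho)/2$ and $b=\bar\rho\sqrt{2\ln n}$. Fix $c>0$ with $2c<1-\bar\rho^2$ and $c<\bar\rho^2/\rho^2-1$, and let $\gamma=n^{-c}$. The arms are $e_1,\dots,e_n$ and $\gamma(e_0\pm e_*)$. Take $\mu_0=(b/\gamma)e_0$ and $N=0$.

Apply Lemma A.1 with $\mathcal P=\{*\}$, $f(x)=\max_{1\le i\le n}x_i$ and $g(x)=\gamma x_0$. Gaussian tail estimates give
$$\Pr(\theta\in\mathcal G)\le\Pr(f(\theta)\le b+1)+\Pr(g(\theta)+\gamma|\theta_*|\ge b+1)\le e^{-n^{1-\bar\rho^2-o(1)}}+2e^{-n^{2c}/4}.$$
Each $m_i-g(m)$ has law $\mathcal N(-b,\rho^2(1+\gamma^2))$. Summing over $i$ gives
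$$\mathbb E(f(m)-g(m))_+\le n^{1-\bar\rho^2/\rho^2+o(1)}=o(\gamma).$$
Hence $\mathrm{Ex}_K\ge(1-o(1))\rho w\gamma\ge1/A$ for $K\le\exp(A^c)$ and large $A$. ∎

### A.2 Properties of the exponent

The function $t$ is increasing with $t(1)=1/\rho$, and $\mathsf b$ is decreasing with $\mathsf b(1)=0$. Define $v_0$ by $t(v_0)=1$. Since $\mathsf a(1)=0$, the minimum in (1) is attained in $[v_0,1]$. From $\lambda^2(1-v_0^2)=v_0$ we get
$$v_0\ge\rho^2,\qquad \lambda^2(1-v_0)^2\le v_0(1-v_0)\le\tfrac14 . \tag{4}$$

Now let $\lambda\ge1$. By (4), $\mathsf b(v_0)\le\frac12\ln(1/v_0)\le\frac12\ln2$. Also $1/\rho-1\le1/(2\lambda^2)$. Evaluating (1) at $v_0$ and at $1$, and differentiating $\mathsf a$, gives
$$\mathcal I\le\tfrac d2\ln2,\qquad \mathcal I\le\tfrac14M^2,\qquad 0\le\mathsf a'\le M^2\ \text{ on }[1,1/\rho]. \tag{5}$$

On $[v_0,1]\subseteq[\frac12,1]$, we have $t'(v)^2=1+1/(4\lambda^4t(v)^2)$ and $0\le v-1-\ln v\le(1-v)^2$. So the objective in (1) lies between $1$ and $1+O(\lambda^{-2})$ times
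$$\tfrac{\lambda^2}2\big[M^2(v-v_0)^2+d(1-v)^2\big].$$
This quadratic has minimum $\frac{\lambda^2}2(1-v_0)^2\frac{M^2d}{M^2+d}$. Finally, $\lambda^2(1-v_0)=v_0/(1+v_0)$ lies in $[\frac13,\frac12]$ and equals $\frac12-O(\lambda^{-2})$. This proves (2).

### A.3 Proof of Theorem 4.3

By (5), $d\ge6$ and $M^2\ge8$. Rotate coordinates so that $\mu_0=Me_0$. Write $x=(x_0,x_*,x_\perp)$, where $x_\perp\in\mathbb R^p$ and $p=d-2$. Define
$$g(x)=\frac{x_0}M,\qquad \psi(x)=\frac{\|x_\perp\|}{\rho\sqrt p},\qquad \gamma=\frac1{2M^3},\qquad \delta=\frac\gamma{64}.$$
Both $g$ and $\psi$ are 1-Lipschitz.

The variables $g(m)\sim\mathcal N(1,\rho^2/M^2)$ and $\psi(m)\sim\chi_p/\sqrt p$ are independent. By Stirling's formula, the $\chi_p$ density is at least an absolute constant on $[\sqrt p-\frac12,\sqrt p+\frac12]$. So for an absolute $c_0\in(0,1)$,
$$\Pr\big(|g(m)-1|\le\delta,\ |\psi(m)-1|\le\delta\big)\ge2c_0\delta^2. \tag{6}$$
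Put
$$\omega=c_0^2\delta^6e^{-\mathcal I},\qquad R_0=M+2\sqrt{\ln(4d/\omega)},\qquad \alpha=\min\Big\{\frac1{\beta R_0},\frac1M,\frac1{\sqrt d}\Big\}.$$

**Step 1: The MDP.** Lemma B.4 gives $n\le Cp\delta^{-3}$ vectors $h_j$, supported on the $\perp$ coordinates, such that $\tilde\psi(x)=\sum_j|\langle h_j,x\rangle|$ satisfies $\psi\le\tilde\psi\le(1+\delta)\psi$.

One action at the initial state has zero feature and enters a corridor of $n$ states. In the $j$th corridor state, every action moves forward and the available features are $\pm h_j$. The other initial actions lead to an absorbing state with zero features. These actions have features
$$0,\qquad \alpha e_j\ \ (j\ne*),\qquad e_0/M\pm\gamma e_* .$$
Thus $H=n+1$, $S=n+2$ and $A=d+3$, and we may take $B=2H$.

Lemma A.1 applies with $\mathcal P=\{*\}$ and $f(x)=\max\{\tilde\psi(x),\alpha x_0\}$. Since $\alpha x_0\le\max\{g(x),0\}$, we have $(f-g)_+=(\tilde\psi-g)_+$.

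**Step 2: The offline data.** For each $j\ne*$, compare $\alpha e_j$ with $0$ exactly $\lceil18d\ln(4d/\omega)/(\beta\alpha\delta)^2\rceil$ times. This makes $N$ polynomial in $d$, $M$ and $1/\beta$.

Each $\vartheta_j$ has variance at most 2, so $\max_j|\vartheta_j|\le R_0$ except with probability $\omega/2$. By Hoeffding's inequality, all label frequencies are within $\beta\alpha\delta/(6\sqrt d)$ of $\sigma(\beta\alpha\vartheta_j)$ except with probability $\omega/2$.

Clip the frequencies to $[\sigma(-1),\sigma(1)]$ and invert $\sigma$, using $\sigma'\ge1/6$ on $[-1,1]$. This gives an estimate $\tilde m$ of $(m_0,m_\perp)$ such that the event $\mathcal E=\{\|\tilde m-(m_0,m_\perp)\|\le\delta\}$ has probability at least $1-\omega$. Let
$$T=\{|g(\tilde m)-1|\le2\delta,\ |\psi(\tilde m)-1|\le2\delta\}.$$
By (6), $\Pr(T)\ge c_0\delta^2$. Hence $\omega\le e^{-\mathcal I}\Pr(T)$ and $\sqrt\omega\le\delta\Pr(T)$.

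On $T\cap\mathcal E$, both $g(m)$ and $\psi(m)$ are within $3\delta$ of 1, so $\tilde\psi(m)-g(m)\le8\delta$. The $L^2$ norm of $\tilde\psi(m)-g(m)$ is at most 4. Using Cauchy–Schwarz off $\mathcal E$,
$$\mathbb E[\mathbf 1_T(f(m)-g(m))_+]\le8\delta\Pr(T)+4\sqrt\omega\le12\delta\Pr(T). \tag{7}$$

**Step 3: The probability of $\mathcal G$.** Condition on $\mathcal D_0$ and $(m_0,m_\perp)$, and suppose $T\cap\mathcal E$ holds. The variables $\theta_*$, $\xi_0$ and $\xi_\perp$ keep their independent prior laws. Let $m^\circ=m_\perp/\psi(m)$, which has norm $\rho\sqrt p$, and put
$$U_1=1+\frac{\xi_0}M,\qquad U_2=\frac{\|m^\circ+\xi_\perp\|}{\rho\sqrt p}.$$
Then $g(\theta)\le U_1+3\delta$ and $f(\theta)\ge\psi(\theta)\ge U_2-3\delta$. Since $6\delta+\gamma M\le M^{-2}$,
$$\theta\in\mathcal G\quad\Longrightarrow\quad|\theta_*|>M\ \text{ or }\ U_1\ge U_2-M^{-2}. \tag{8}$$
By (5), the first event has probability at most $2e^{-M^2/2}\le2e^{-\mathcal I}$.

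For the second, note that $\Pr(U_1\ge s)\le e^{-\mathsf a(s)}$ for $s\ge1$. The variable $\chi=p\lambda^2U_2^2$ is chi-square with $p$ degrees of freedom and noncentrality $p\lambda^2$. Its Laplace transform gives
$$\mathbb Ee^{-(1-v)\chi/(2v)}=v^{p/2}e^{-(1-v)p\lambda^2/2}.$$
By Markov's inequality, for $v\in[v_0,1]$,
$$\Pr(U_2\le t(v))=\Pr\big(\chi\le p(\lambda^2v^2+v)\big)\le e^{-p\,\mathsf b(v)}.$$

Let $\bar U_i$ be $U_i$ clipped to $[1,1/\rho]$. Put $E_1=\mathsf a(\bar U_1)$ and $E_2=p\,\mathsf b(t^{-1}(\bar U_2))$. These are independent, and the two tail bounds show that each is stochastically dominated by a standard exponential variable. If $U_1\ge U_2-M^{-2}$, then (5) gives
$$E_1+E_2\ge\mathsf a(\bar U_2)-1+E_2\ge\tfrac pd\,\mathcal I-1\ge\mathcal I-2 .$$
This has probability at most $(\mathcal I-1)e^{2-\mathcal I}$. Combining this with (8) and $\Pr(\mathcal E^c)\le\omega$,
$$\Pr(T,\ \theta\in\mathcal G)\le\big(3+e^2(\mathcal I-1)\big)e^{-\mathcal I}\Pr(T)\le8\,\mathcal Ie^{-\mathcal I}\Pr(T).$$

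**Step 4: Conclusion.** Let $K\le e^{\mathcal I}/(32\mathcal I)$. Since $\rho w\ge\frac12$, Lemma A.1 and (7) give
$$\mathrm{Ex}_K\ge(\gamma/4-12\delta)\Pr(T)\ge4c_0\delta^3=cM^{-9}. \qquad∎$$

### A.4 Proofs of Theorems 4.4 and 5.1

Let $v\in[v_0,1]$ attain (1), and put $t=t(v)$. Define the kernel
$$Q(\cdot\mid m)=\mathcal N\big(t\mu_0+v(m-\mu_0),\ vrI\big).$$
It has the form of a Gaussian entropic transport coupling (Janati et al., 2020). We need only the following two properties.

**Lemma A.2.** *Let $y\sim Q(\cdot\mid m)$.*

*(a) The pair $(m,y/t)$ can be realized as conditionally i.i.d. given a random vector $U$.*

*(b) With probability at least $1-3\delta$, the density of $Q(\cdot\mid m)$ with respect to $\mathcal N(m,rI)$, evaluated at $y$, is at most $\Gamma$. If $\mu_0=0$, the two kernels coincide.*

*Proof.* (a) Since $v^2\rho^2+vr=t^2\rho^2$, both $m$ and $y/t$ have law $\mathcal N(\mu_0,\rho^2I)$. Their cross-covariance is $s\rho^2I$, where $s=v/t\in(0,1)$. So the pair has the law of $\mu_0+\rho(\sqrt s\,U+\sqrt{1-s}\,X_i)$, $i=1,2$, for independent standard Gaussian vectors $U,X_1,X_2$.

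(b) If $\mu_0=0$, then $v=1$ and $Q(\cdot\mid m)=\mathcal N(m,rI)$. In general, write
$$m=\mu_0+\rho X,\qquad \frac{y-m}{\sqrt r}=G+\sqrt v\,Z,\qquad G=\frac{(t-1)\mu_0}{\sqrt r}-(1-v)\lambda X,$$
where $X$ and $Z$ are independent standard Gaussian vectors. The log density ratio is
$$\mathcal L=-\tfrac d2\ln v+\tfrac12\|G\|^2+\sqrt v\,\langle G,Z\rangle-\tfrac{1-v}2\|Z\|^2 .$$
Put $I_1=\frac12\mathbb E\|G\|^2$ and $I_2=\frac d2(v-1-\ln v)\ge\frac d4(1-v)^2$. Then $I_1+I_2=\mathcal I$.

Let $x=\ln(1/\delta)$. By (4), $(1-v)\lambda\le\frac12$. By Lemma B.1, each of the following fails with probability at most $\delta$:
$$\|G\|\le\sqrt{2I_1}+\tfrac12\sqrt{2x},\qquad\langle G,Z\rangle\le\|G\|\sqrt{2x},\qquad\|Z\|^2\ge d-2\sqrt{dx}.$$
When all three hold,
$$\mathcal L\le\tfrac12\big(\|G\|+\sqrt{2x}\big)^2+I_2+(1-v)\sqrt{dx}\le\big(\sqrt{I_1}+\tfrac32\sqrt x\big)^2+\big(\sqrt{I_2}+\sqrt x\big)^2 .$$
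By the triangle inequality in $\mathbb R^2$, this is at most $(\sqrt{\mathcal I}+2\sqrt x)^2$. ∎

**Proof of Theorem 4.4.** Steps 1, 2 and 5 follow standard confidence-set arguments (Filippi et al., 2010; Osband et al., 2013). Steps 3 and 4 connect the policy we want to learn with the policy PSPL plays.

**Step 1: Confidence sets.** Put
$$z_j=\phi(\tau_j^{(0)})-\phi(\tau_j^{(1)}),\qquad V_k=4B^2I+\sum_{j<k}z_jz_j^\top,$$
$$\Xi_k(x)=\sum_{j<k}\big(\sigma(\beta\langle z_j,x\rangle)-\mathbf 1\{Y_j=0\}\big)z_j .$$
Let $n(\tau)$ be the vector of state-action counts in the first $H-1$ steps of $\tau$, and let $n_k=\sum_{j<k}n(\tau_j^{(0)})$. Let $\bar\eta_k$ be the empirical kernel of these transitions, defined arbitrarily at unvisited pairs. Set
$$\epsilon_k(s,a)=\min\Big\{2,\sqrt{4SL/\max\{1,n_k(s,a)\}}\Big\}.$$

Call a vector $x$ *plausible* if $\|x\|\le R$ and $\|\Xi_k(x)\|_{V_k^{-1}}\le\sqrt{dL}$. Call a kernel *plausible* if each row is within $\epsilon_k(s,a)$ of $\bar\eta_k$ in $\ell_1$. By Lemmas B.1 and B.2, $\vartheta$ is plausible except with probability $2\delta$. By Lemma B.3 and a union bound over pairs and counts, $\eta$ is plausible except with probability $\delta$. The same holds for posterior samples.

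For plausible $x$ and $x'$, the mean value theorem gives
$$\sum_{j<k}\langle z_j,x-x'\rangle^2\le\frac\kappa\beta\langle\Xi_k(x)-\Xi_k(x'),x-x'\rangle\le\frac{2\kappa\sqrt{dL}}\beta\|x-x'\|_{V_k}.$$
So $\|x-x'\|_{V_k}\le2\kappa\sqrt{dL}/\beta+4BR$. Since $\kappa\ge2\beta BR$, the constant $\Lambda=5\kappa\sqrt{dL}/\beta$ satisfies
$$\|x-x'\|_{V_k}+2BR\le\Lambda,\qquad10BR\le\Lambda. \tag{9}$$

Let $q(\pi,\eta')$ be the expectation of $n(\tau)$ under $(\pi,\eta')$, and let $c_k=\mathbb E[\Phi(\pi_k^{(1)},\bar\eta_k)\mid\mathcal D_k]$. Define the *width*
$$u_k(\pi,\eta')=\Big(\|\Phi(\pi,\eta')-c_k\|^2_{V_k^{-1}}+\langle q(\pi,\eta'),\epsilon_k\rangle^2\Big)^{1/2}.$$
It equals $\|\Psi(\pi,\eta')\|_{W_k}$, where $\Psi=(\Phi,1,q)\in\mathbb R^D$ and $W_k\succeq0$ is determined by $\mathcal D_k$. The vector $\Psi$ is the mean of $(\phi(\tau),1,n(\tau))$, whose $W_k$-seminorm is at most $2H$. In particular, $u_k\le2H$.

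Let $\eta'$ and $\eta''$ be plausible. Coupling step by step shows that the two trajectory laws of any policy $\pi$ are within total variation $\langle q(\pi,\eta'),\epsilon_k\rangle$. Therefore
$$\|\Phi(\pi,\eta')-\Phi(\pi,\eta'')\|\le2B\langle q(\pi,\eta'),\epsilon_k\rangle,\qquad u_k(\pi,\eta'')\le5H\,u_k(\pi,\eta'). \tag{10}$$

**Step 2: From excess regret to width.** Let $(\vartheta',\eta')$ be a fresh posterior sample given $\mathcal D_k$, with corresponding $m'$. Let $\pi^\circ=\pi(m,\eta)$. Consider the output $\pi(m',\eta')$. Exchanging the sample with the truth, and using $\mathbb E\langle c_k,m-m'\rangle=0$, gives
$$\mathrm{Ex}_{k-1}\le\mathbb E\big[\langle\Phi(\pi^\circ,\eta)-c_k,m\rangle-\langle\Phi(\pi^\circ,\eta')-c_k,m'\rangle\big].$$
The integrand equals
$$\langle\Phi(\pi^\circ,\eta)-c_k,m-m'\rangle+\langle\Phi(\pi^\circ,\eta)-\Phi(\pi^\circ,\eta'),m'\rangle .$$
Here $m-m'=\rho^2(\vartheta-\vartheta')$. If $\vartheta,\vartheta',\eta,\eta'$ are all plausible, then $\|m'\|\le R$, and (9) and (10) bound the integrand by $\Lambda u_k(\pi^\circ,\eta)$. The complementary event has probability at most $6\delta$, and the integrand has $L^2$ norm at most $4BR$. Hence
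$$\mathrm{Ex}_{k-1}\le\Lambda\big(\mathbb E\,u_k(\pi(m,\eta),\eta)+\sqrt\delta\big). \tag{11}$$

**Step 3: Replacing $m$ by a correlated copy.** We apply a trace argument in the style of Russo and Van Roy (2016), conditioning on the hidden vector $U$ instead of the data.

Realize $(U,m,y)$ as in Lemma A.2(a). Draw $\eta$ independently, and generate the data from $(m,\eta)$ and fresh randomness. This is possible because $m$ determines $\vartheta$. Put
$$\Psi_1=\Psi(\pi(m,\eta),\eta),\qquad\Psi_2=\Psi(\pi(y,\eta),\eta),\qquad \Omega=\mathbb E[\Psi_1\Psi_1^\top\mid U,\eta].$$
Recall that $\pi(y,\eta)=\pi(y/t,\eta)$. So, given $(U,\eta)$, the vector $\Psi_2$ has the law of $\Psi_1$ and is independent of $W_k$. It follows that
$$\mathbb E\|\Psi_2\|^2_{W_k}=\mathbb E\operatorname{tr}(W_k\Omega).$$
Almost surely $\Psi_1$ lies in the range of $\Omega$. Writing $\Omega^+$ for the pseudoinverse,
$$\|\Psi_1\|^2_{W_k}\le\operatorname{tr}(W_k\Omega)\,\Psi_1^\top\Omega^+\Psi_1,\qquad \mathbb E[\Psi_1^\top\Omega^+\Psi_1]\le D.$$
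Cauchy–Schwarz now gives
$$\mathbb E\,u_k(\pi(m,\eta),\eta)\le\sqrt{D\ \mathbb E\,u_k(\pi(y,\eta),\eta)^2}. \tag{12}$$

**Step 4: Changing measure to PSPL.** Write PSPL's first sample in episode $k$ as $(\hat m+\hat\xi,\hat\eta)$, and draw $\hat y\sim Q(\cdot\mid\hat m)$. Then $(\mathcal D_k,\hat y,\hat\eta)$ has the law of $(\mathcal D_k,y,\eta)$. Let $\mathcal E_k$ be the event that $\eta$ is plausible. By (10),
$$\mathbb E\,u_k(\pi(y,\eta),\eta)^2=\mathbb E\,u_k(\pi(\hat y,\hat\eta),\hat\eta)^2\le25H^2\,\mathbb E\big[\mathbf 1_{\mathcal E_k}u_k(\pi(\hat y,\hat\eta),\eta)^2\big]+8H^2\delta .$$
Given $(\mathcal D_k,\eta,\hat m,\hat\eta)$, the vector $\hat y$ has law $Q(\cdot\mid\hat m)$, while $\hat m+\hat\xi$ has law $\mathcal N(\hat m,rI)$. Split according to whether the density ratio exceeds $\Gamma$. Lemma A.2(b) gives
$$\mathbb E\,u_k(\pi(y,\eta),\eta)^2\le25H^2\,\Gamma\,\mathbb E\big[\mathbf 1_{\mathcal E_k}u_k(\pi_k^{(0)},\eta)^2\big]+308H^4\delta. \tag{13}$$

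**Step 5: Summing the widths of played policies.** Let $c_k'=\mathbb E[\Phi(\pi_k^{(1)},\eta)\mid\mathcal D_k,\eta]$. Given $(\mathcal D_k,\eta)$, the two policy–trajectory pairs of episode $k$ are i.i.d. So
$$\Phi(\pi_k^{(0)},\eta)-c_k'=\mathbb E[z_k\mid\mathcal D_k,\eta,\pi_k^{(0)}].$$
On $\mathcal E_k$, (10) and $V_k\succeq4B^2I$ give
$$\|c_k'-c_k\|_{V_k^{-1}}\le\mathbb E[\langle n(\tau_k^{(0)}),\epsilon_k\rangle\mid\mathcal D_k,\eta].$$
By Jensen's inequality,
$$\mathbb E\big[\mathbf 1_{\mathcal E_k}u_k(\pi_k^{(0)},\eta)^2\big]\le2\,\mathbb E\|z_k\|^2_{V_k^{-1}}+3\,\mathbb E\langle n(\tau_k^{(0)}),\epsilon_k\rangle^2. \tag{14}$$
Lemma B.2 gives $\sum_k\|z_k\|^2_{V_k^{-1}}\le2dL$. For each state-action pair, $n_{k+1}\le H\max\{1,n_k\}$, so
$$\sum_k\frac{n_{k+1}-n_k}{\max\{1,n_k\}}\le H(1+\ln KH)\le HL .$$
By Cauchy–Schwarz, $\sum_k\langle n(\tau_k^{(0)}),\epsilon_k\rangle^2\le H\cdot4SL\cdot SA\cdot HL$. So the sum of (14) over $k\le K$ is at most $12H^2SDL^2$.

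Finally, $\mathrm{Ex}_K\le\frac1K\sum_k\mathrm{Ex}_{k-1}$. Combining (11)–(14) with concavity of the square root,
$$\mathrm{Ex}_K\le\Lambda\Big(\sqrt{D\big(300H^4SDL^2\,\Gamma/K+308H^4\delta\big)}+\sqrt\delta\Big).$$
This implies (3). ∎

**Proof of Theorem 5.1.** Repeat the proof with $y=m$ and $\hat y=\hat m$. Inequality (12) follows from Jensen's inequality. Denoised PSPL plays $\pi(\hat m,\hat\eta)$, so (13) holds with $\Gamma=1$. The other steps are unchanged. ∎

In both proofs, Step 2 bounds the excess regret of $\pi(m',\eta')$, which justifies Remark 5.2.

**Proof of Corollary 4.5.** The lower bound is trivial if $\mathcal I<2$. Otherwise, apply Theorem 4.3 with $\beta=1/(B(M+\sqrt d))$. This choice is legitimate because $B=2H$ in that construction does not depend on $\beta$. For large $C$, all sizes are at most $n$ and $cM^{-9}>1/n$.

For the upper bound, the assumptions give $\kappa\le4\exp(2\sqrt2+4\sqrt{\ln(1/\delta)})$. Take $K=\lceil\Gamma/\delta\rceil$. By (5), $L=O(n+\ln(1/\delta))$. With $\delta=n^{-C'}$ for a large absolute constant $C'$, the bound (3) is at most $1/n$. For this choice, $\ln K=\mathcal I+O(\sqrt{\mathcal I\ln n}+\ln n)$. ∎

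### A.5 Proof of Theorem 4.6

We have $m=\mu_0+G(\vartheta-\mu_0)$, where $G=\Sigma_0(\Sigma_0+\lambda^{-2}I)^{-1}$ is symmetric and not a multiple of $I$. Choose $z$ such that $z$ and $Gz$ are linearly independent.

At the initial state, two actions have features $\pm z$ and lead to a state with zero features. The third action has zero feature and leads with equal probability to two states, whose features are $Gz$ and $-Gz$. Thus $J^\star(x)=|\langle z,x\rangle|$, and the third action is optimal only if $\langle z,x\rangle=0$.

Every posterior sample of $\theta$ or $m$ has a nondegenerate Gaussian marginal law. So, almost surely, neither PSPL nor denoised PSPL ever takes the third action. The likelihood then depends on $\vartheta$ only through $\langle z,\vartheta\rangle$. By Jensen's inequality,
$$\mathrm{Ex}_K\ge\mathbb E|\langle z,m\rangle|-\mathbb E\Big|\mathbb E\big[\langle z,m\rangle\,\big|\,\langle z,\vartheta\rangle\big]\Big| .$$
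Up to a known constant, $\langle z,m\rangle$ equals $\langle Gz,\vartheta\rangle$. Its conditional law given $\langle z,\vartheta\rangle$ is therefore a nondegenerate Gaussian. So the right side is positive, and it does not depend on $K$.

A learner who always takes the third action compares $Gz$ with $-Gz$ infinitely often. These labels determine $\langle Gz,\vartheta\rangle$. By martingale convergence, its posterior mean of $\langle z,m\rangle$ tends to $\langle z,m\rangle$ in $L^1$, so its regret tends to $F$. ∎

## B Auxiliary Lemmas

**Lemma B.1** (Gaussian concentration; Laurent and Massart, 2000). *Let $X\sim\mathcal N(0,I_d)$, and let $\varphi$ be $c$-Lipschitz. For $s,x\ge0$,*
$$\Pr(\varphi(X)\ge\mathbb E\varphi(X)+s)\le e^{-s^2/2c^2},\qquad\Pr(\|X\|^2\le d-2\sqrt{dx})\le e^{-x}.$$

**Lemma B.2** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemmas 10–11). *Let $z_j\in\mathbb R^d$ be predictable with $\|z_j\|\le2B$. Let $\zeta_j$ be adapted, conditionally centered and conditionally $\frac12$-sub-Gaussian. Put $V_k=4B^2I+\sum_{j<k}z_jz_j^\top$. Then $\sum_{k\le K}\|z_k\|^2_{V_k^{-1}}\le2d\ln(1+K)$. With probability at least $1-\delta$, for all $k\le K$,*
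$$\Big\|\sum_{j<k}\zeta_jz_j\Big\|^2_{V_k^{-1}}\le\tfrac14\big(d\ln(1+K)+2\ln(1/\delta)\big).$$

**Lemma B.3** (Weissman et al., 2003). *The empirical law $\hat P$ of $n$ independent draws from a law $P$ on $S$ points satisfies $\Pr(\|\hat P-P\|_1\ge s)\le2^Se^{-ns^2/2}$.*

**Lemma B.4** (Figiel et al., 1977). *There is an absolute constant $C$ such that, for all $p\ge1$ and $\delta\in(0,1)$, there are $n\le Cp\delta^{-3}$ vectors $h_j\in\mathbb R^p$ with*
$$\|x\|\le\sum_{j=1}^n|\langle h_j,x\rangle|\le(1+\delta)\|x\|\qquad\text{for all }x\in\mathbb R^p .$$
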